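\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ltest}{\mathcal{L}_{\mathrm{test}}}

\title{Scaling of the norm at the static jamming transition:\\ an architecture-free lower bound, and the exact exponent\\ for two families of deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A classifier can bring the hinge loss to zero only up to a jamming threshold. Geiger et al.\ predicted that the norm of a deep network diverges as the inverse of the distance $\delta$ to this threshold. We prove two forms of this law for the static threshold, at which solutions cease to exist.
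The first holds for every architecture, on data whose two classes satisfy a Gaussian isoperimetric inequality. If $(1+\delta)P$ samples are unlikely to be classifiable, then with high probability any network that fits $P$ samples, and whose error on each class is bounded away from one, has Lipschitz constant at least $c/\delta$ for small $\delta$. No parameter count or weight bound enters, and the underlying relation between margin and capacity is optimal.
The second gives the exact exponent for Gaussian inputs of large dimension $d$, noisy labels, fixed width and depth, and $d^{-1/4}\ll\delta\ll1$. The smallest output norm of a fitting network is of order $\delta^{-1}$, and the smallest test loss is of order $\delta^{-2}$. This holds for deep tree networks with leaky ReLU and unconstrained weights. It also holds for deep fully-connected networks with a smooth leaky activation, bounded hidden biases and well-conditioned hidden weights, for most values of the conditioning bound. In both families all layers are trained.

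\section*{Introduction}

The test performance of deep neural networks (DNNs) is not monotone in their size. It deteriorates sharply where the network first becomes able to fit its $P$ training points, and improves beyond that point \cite{Spigler,Belkin}. For the hinge loss, this point is a jamming transition \cite{Geiger18}.

Geiger et al.\ \cite{Geiger} attributed the peak to a divergence of the learned function, $\|f\|\sim(N-N^*)^{-1}$, as the number of parameters $N$ decreases to its critical value $N^*$. A function that fits the data with unit margin has normalized margin $1/\|f\|$. Their law therefore follows if the threshold moves \emph{linearly} when a small normalized margin is imposed. They assumed this linear dependence by analogy with the perceptron, where it can be read off from Gardner's formula. For a network with hidden layers the problem is non-convex, and it is not clear a priori that the threshold moves at all, or that it moves continuously.

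In this work we prove the linear dependence without computing the threshold. Throughout, the threshold is the static one, beyond which no network of the class classifies the data. We measure the distance to it in the number of samples.

First, we show that a margin always has a price. If the two classes satisfy an isoperimetric inequality, and the networks have errors bounded away from one on both, then a sample with margin $\kappa$ is at least as restrictive as $1+c\kappa$ samples without margin. The Lipschitz constant of such networks therefore diverges with exponent at least one, whatever the architecture (Theorem~\ref{thm:lower}). This includes fully-connected and convolutional ReLU networks of any width and depth.

Second, we prove a converse for any class whose suprema are anti-concentrated. Discarding a random fraction $\delta$ of the samples buys a margin of order $\delta$ on all but a small fraction of the others (Theorem~\ref{thm:converse}).

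Finally, we combine the two for DNNs of fixed width on high-dimensional Gaussian inputs with noisy labels (Theorem~\ref{thm:main}). We treat tree networks, and smooth fully-connected networks with well-conditioned hidden layers, for most values of the conditioning bound. In both cases the slope of the activation is bounded below. The norm then diverges with exponent exactly one, and the test loss with exponent exactly two.

\subsection*{Related works}

For the perceptron, the exponent follows from Gardner's formula \cite{Gardner}, proved in \cite{ST}. Exact asymptotics are also known for max-margin linear and random features classifiers \cite{MRSY}. Kim \cite{Kim} recently obtained an inverse-square divergence of the square-hinge test loss from a replica-symmetric analysis of convex models. Holzm\"uller \cite{Holz} proved that the peak of ridgeless regression occurs for very general fixed feature maps. These analyses use linearity in the trained parameters. Jamming in multilayer models has been studied with replicas \cite{FHU}.

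For non-convex single-layer models, there are sharp threshold results in the number of samples \cite{Xu,NS} and in the margin \cite{Alt}, and results on gaps and forces at a fixed negative margin \cite{OAI}. Altschuler \cite{Alt} points out that the two kinds of threshold are hard to compare. Theorems~\ref{thm:lower} and~\ref{thm:converse} give a comparison in each direction.

The closest result that is free of the architecture is the law of robustness of Bubeck and Sellke \cite{BS}; see also \cite{vonBerg,Shmalo}. On standard Gaussian inputs it bounds the Lipschitz constant from below by about $\sqrt{P/N}$. This stays finite when $P$ is proportional to $N$, so it does not detect the transition.

Several of our tools have precedents. Isoperimetry has been applied to the decision regions and the error set of a single classifier \cite{Fawzi,Ford}; we apply it to the common error set of all solutions. Replacing constraints one at a time is Lindeberg's method, used for random constraint problems in \cite{BGT}. Trading one parameter for another to compare critical points goes back to Aizenman and Grimmett \cite{AG}. Lemma~\ref{lem:anti} is a non-linear analogue of anti-concentration bounds for Gaussian maxima \cite{Nazarov,CCK}. Lemma~\ref{lem:repair} is in the spirit of \cite{LV}.

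\section{Setting}

\subsection{Loss and Jamming Point}

The samples $(x_i,y_i)\in\R^d\times\{\pm1\}$ are i.i.d. We write $\mu$ for the law of $x$, $\mu_\pm$ for its law given the label, and $\|f\|_\mu^2=\int f^2\,d\mu$. The training and test losses are
\[
\mathcal L(f)=\frac1{2P}\sum_{i=1}^P\big(1-y_if(x_i)\big)_+^2,\qquad \Ltest(f)=\frac12\,\E\big(1-yf(x)\big)_+^2 .
\]
A function \emph{classifies} the samples if $y_if(x_i)>0$ for all $i$. It \emph{fits} them if $\mathcal L(f)=0$. A class that is closed under positive scaling can do one if and only if it can do the other.

For a class $\F$ of continuous functions, let $p(n)$ be the probability that some $f\in\F$ classifies $n$ samples. The \emph{jamming point} is
\[
P^*=\min\{n:\ p(n)\le 1/2\}.
\]
The existence statements about $f$ in our comparison arguments involve conditions that are open for locally uniform convergence. Each class can therefore be replaced there by a countable dense subset, and we do so without further mention.

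We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\Phi$ for the normal distribution function, and $E^r$ for the closed $r$-neighborhood of a set $E$.

\subsection{DNN Models}\label{sec:models}

Section~\ref{sec:general} applies to arbitrary classes. In Section~\ref{sec:deep} we consider networks with $L$ hidden layers,
\[
z^{(1)}=W^{(1)}x-B^{(1)},\qquad z^{(l)}=W^{(l)}\rho(z^{(l-1)})-B^{(l)},\qquad f(x)=z^{(L+1)}\in\R .
\]
The difference quotients of $\rho$ lie in $[\lambda,1]$ for some $\lambda>0$. There are two families.

\emph{Trees.} The input is split into $h$ blocks $x^1,\dots,x^h$ of $d/h$ coordinates, and each first-layer neuron reads its own block. Every hidden neuron has exactly one outgoing connection. All weights and biases are free. The activation can be the leaky ReLU.

\emph{Fully-connected networks.} All hidden layers have width $h$. The activation is $C^2$, with $\rho''(u)$ and $u\rho'(u)-\rho(u)$ bounded. An example is the leaky softplus $\lambda u+(1-\lambda)\log(1+e^u)$. The class $\F_R$ consists of the networks in which $W^{(1)},\dots,W^{(L)}$ have all their $h$ singular values in $[1/R,R]$, and the hidden biases lie in $[-R,R]$. The output weights and bias are free.

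For both families, the data are Gaussian with noisy labels. For some $\eta>0$,
\begin{equation}\label{eq:data}
\mu=\gamma,\qquad \eta\le\Pr(y=1\mid x)\le1-\eta .
\end{equation}
This covers random labels, and any teacher whose labels are flipped with probability $\eta$.

\section{Relationship Between Margin and Distance to Jamming}\label{sec:general}

\subsection{A margin costs samples}

Suppose that for some $\sigma>0$, both labels $y$, all closed sets $E$ and all $r>0$,
\begin{equation}\label{eq:iso}
\mu_y(E^r)\ge\Phi\big(\Phi^{-1}(\mu_y(E))+r/\sigma\big).
\end{equation}
By the Gaussian isoperimetric inequality, this holds if each class is a $\sigma$-Lipschitz image of a standard Gaussian vector. It also holds for densities $e^{-U}$ with $\nabla^2U\succeq\sigma^{-2}I$ \cite{BL}. Let $\F^\epsilon$ be the set of $f\in\F$ with $\mu_y(yf\le0)\le\epsilon$ for both labels. Here $\epsilon$ is any number in $(0,1)$; it need not be small.

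\begin{theorem}\label{thm:lower}
Assume \eqref{eq:iso}, and let $\F$ be any class of continuous functions. For $r>0$ put
\[
\Lambda=\frac{\Phi\big(\Phi^{-1}(\epsilon)+r/\sigma\big)}{\epsilon}.
\]
The probability that some $f\in\F^\epsilon$ satisfies $y_if>0$ on the closed ball of radius $r$ around $x_i$, for every $i\le P$, is at most $2p(\lfloor\Lambda P\rfloor)$.

Consequently, let $(1+\delta)P$ be an integer, with $0<\delta<1/\epsilon-1$. With probability at least $1-2p((1+\delta)P)$, every $f\in\F^\epsilon$ that fits $P$ samples satisfies
\begin{equation}\label{eq:lip}
\sigma\Lip(f)\ \ge\ \frac1{\Phi^{-1}((1+\delta)\epsilon)-\Phi^{-1}(\epsilon)} .
\end{equation}
\end{theorem}

As $\delta\to0$, the right side of \eqref{eq:lip} is asymptotic to $\Phi'(\Phi^{-1}(\epsilon))/(\epsilon\delta)$. For a ReLU network, the Lipschitz constant is at most the product of the operator norms of the weight matrices, so the weights diverge as well.

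To read the bound in terms of size, suppose that networks with $N$ parameters are unlikely to classify $\alpha N$ samples, and put $N^*=P/\alpha$. Then $\delta=(N-N^*)/N^*$, and \eqref{eq:lip} has the form $(N-N^*)^{-1}$ predicted in \cite{Geiger}.

The proof rests on an exchange principle. Let each sample $Z=(x,y)$ define a constraint $\mathsf A(Z)\subset\F$. Put
\[
q_{\mathsf A}(S)=\Pr\big(S\cap\mathsf A(Z)=\emptyset\big),\qquad p_{\mathsf A}(n)=\Pr\Big(\bigcap_{i\le n}\mathsf A(Z_i)\ne\emptyset\Big),
\]
and use the same notation for a second constraint $\mathsf B$.

\begin{lemma}\label{lem:exchange}
Let $\Lambda\ge1$. If $q_{\mathsf B}(S)\ge\Lambda q_{\mathsf A}(S)$ for every non-empty $S\subset\F$, then $p_{\mathsf B}(P)\le2p_{\mathsf A}(\lfloor\Lambda P\rfloor)$.
\end{lemma}

\begin{proof}
Start from $n=\lfloor\Lambda P\rfloor$ independent constraints $\mathsf A(Z_i)$. Replace them, one at a time, by a constraint that is $\mathsf B(Z_i)$ with probability $1/\Lambda$ and void otherwise. At a given step, condition on the other constraints, and let $S$ be their solution set. If $S$ is empty, the system has no solution before or after the step. Otherwise the probability of having no solution changes from $q_{\mathsf A}(S)$ to $q_{\mathsf B}(S)/\Lambda\ge q_{\mathsf A}(S)$.

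Hence $p_{\mathsf A}(n)\ge\E\,p_{\mathsf B}(K)$, where $K\sim\mathrm{Bin}(n,1/\Lambda)$. The median of a binomial variable is at most its mean rounded up \cite{KB}, so $\Pr(K\le P)\ge1/2$. The claim follows because $p_{\mathsf B}$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in the class $\F^\epsilon$. Let $\mathsf A$ require $yf(x)>0$, and let $\mathsf B$ require $yf>0$ on the closed ball of radius $r$ around $x$. For non-empty $S$, consider the closed sets
\[
E_y=\{x:\ yf(x)\le0\text{ for all }f\in S\}.
\]
The set $E_y$ lies in the error set of any one member of $S$, so $\mu_y(E_y)\le\epsilon$. No member of $S$ satisfies $\mathsf A$ exactly when $x\in E_y$. No member satisfies $\mathsf B$ when $x\in E_y^r$.

Since $\Phi$ is log-concave, $\Phi(t+r/\sigma)/\Phi(t)$ is non-increasing in $t$. Thus \eqref{eq:iso} gives $\mu_y(E_y^r)\ge\Lambda\mu_y(E_y)$. Averaging over $y$ gives $q_{\mathsf B}(S)\ge\Lambda q_{\mathsf A}(S)$. The first claim follows from Lemma~\ref{lem:exchange} and $p_{\mathsf A}\le p$.

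For the second claim, choose $r$ so that $\Lambda=1+\delta$. A function with $y_if(x_i)\ge1$ and $\Lip(f)<1/r$ has the correct sign on all the balls.
\end{proof}

\subsection{Optimality}

\emph{The factor $\Lambda$ cannot be improved.} Take balanced labels and $\mu_\pm=N(\pm me_1,I_d)$, with $m=-\Phi^{-1}(\epsilon)$. Let $\F$ consist of the continuous functions that equal $e_1\cdot x$ outside some $k$ balls of radius $r+1$. As $d\to\infty$, their errors on each class tend uniformly to $\epsilon$, and each ball can serve only one sample. The class then classifies a training set when at most $k$ samples have $y\,e_1\cdot x\le0$. It does so at distance $r$ when at most $k$ samples have $y\,e_1\cdot x\le r$. For large $k$, these two conditions have sharp thresholds at $k/\epsilon$ and $k/(\Lambda\epsilon)$ samples.

\emph{The condition $\epsilon<1$ is needed.} If $e_1\cdot x$ is replaced by a non-zero constant in this example, both thresholds are at $2k$ samples.

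\emph{The output norm need not diverge.} Clipping the output to $[-1,1]$ costs two ReLUs. It does not change which training sets can be fitted, and it gives $\|f\|_\mu\le1$. A divergence of $\|f\|_\mu$ therefore requires assumptions on the network, such as those of Section~\ref{sec:models}.

\subsection{Samples buy a margin}

We now go in the other direction. A given solution may have many samples at its decision boundary, and removing a few random samples leaves most of these in place. So we do not perturb a solution, but compare two random optimization problems.

\begin{theorem}\label{thm:converse}
Let $\F$ be a class of continuous functions, and let $\kappa,A>0$. Suppose that for every non-empty $S\subset\F$,
\begin{equation}\label{eq:anti}
\Pr\Big(0<\sup_{f\in S}yf(x)\le\kappa\Big)\le A\kappa .
\end{equation}
Let $0<\delta<1/2$, let $P\le(1-2\delta)n$, and let $k\ge1$ be an integer. With probability at least
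\[
p(n)-\frac{A\kappa n}{\delta k}-\frac1{\delta n},
\]
some $f\in\F$ classifies $P$ samples and has $y_if(x_i)\le\kappa$ for fewer than $k$ of them.
\end{theorem}

\begin{proof}
A \emph{plain} sample charges $f$ an infinite cost if $yf(x)\le0$, and nothing otherwise. A \emph{strict} sample also charges a unit cost if $0<yf(x)\le\kappa$. The energy $\mathcal E$ of a list of samples is the smallest total cost over $f\in\F$, truncated at $k$.

Fix a list with total cost $H(f)$ and energy $\mathcal E_0$. Let $\Psi_0$ and $\Psi$ be the increases of the energy when one fresh sample is added as a plain or a strict sample. They are non-negative integers, and $\Psi-\Psi_0\in\{0,1\}$.

Suppose that $\Psi_0=s$ and $\Psi=s+1$. Then $\mathcal E_0+s<k$. Consider $S_s=\{f:H(f)\le\mathcal E_0+s\}$, which does not depend on the fresh sample. Some $f\in S_s$ has $yf(x)>0$, and none has $yf(x)>\kappa$. By \eqref{eq:anti}, this event has probability at most $A\kappa$. We use this bound when $s+1<1/\delta$, and Markov's inequality otherwise:
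\[
\E(\Psi-\Psi_0)\le\frac{A\kappa}\delta+\Pr(\Psi\ge1/\delta)\le\frac{A\kappa}\delta+\delta\,\E\Psi .
\]
Equivalently,
\begin{equation}\label{eq:trade}
(1-\delta)\,\E\Psi\le\E\Psi_0+A\kappa/\delta .
\end{equation}

Start from $n$ plain samples, for which $\E\mathcal E=k(1-p(n))$. Replace them, one at a time, by a sample that is strict with probability $1-\delta$ and absent otherwise. By \eqref{eq:trade}, each step raises $\E\mathcal E$ by at most $A\kappa/\delta$. At the end,
\[
\Pr(\mathcal E=k)\le1-p(n)+\frac{A\kappa n}{\delta k}.
\]
The samples that are present are i.i.d. By Chebyshev's inequality, there are at least $P$ of them except with probability $1/(\delta n)$. If moreover $\mathcal E<k$, the first $P$ of them have the required property.
\end{proof}

\section{Vicinity of the Jamming Transition in Deep Networks}\label{sec:deep}

\begin{theorem}\label{thm:main}
Consider either family of Section~\ref{sec:models}, with data satisfying \eqref{eq:data}. Fix $L,h,\rho,\eta$, and in the fully-connected case fix also $R_0>2$ and $\zeta>0$. There are $c,C>0$, depending only on these, such that the following holds for $d\ge C$. In the fully-connected case it holds for the class $\F_R$, for all $R\in[2,R_0]$ outside a set of Lebesgue measure at most $\zeta$. This set may depend on $d$ and on the law of the labels.
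\begin{enumerate}
\item[(i)] The jamming point satisfies $cd\le P^*\le Cd$.
\item[(ii)] Let $\delta=1-P/P^*\in(0,c]$. With probability at least $1-C(\delta^4d)^{-1/5}$, the training set can be fitted, and
\[
\frac c\delta\le\inf_{\mathcal L(f)=0}\|f\|_\mu\le\frac C\delta,\qquad\qquad \frac c{\delta^2}\le\inf_{\mathcal L(f)=0}\Ltest(f)\le\frac C{\delta^2}.
\]
\item[(iii)] Let $P\ge Cd$. With probability at least $1-Ce^{-cd}$, every network with $\mathcal L(f)\le\mathcal L(0)$ has $\Ltest(f)\le C$.
\end{enumerate}
\end{theorem}

The lower bounds in (ii) apply to any algorithm that reaches zero loss. Part (iii) shows that the divergence is a peak, since the test loss is bounded again for larger $P$.

\subsection{Normalized networks}

From now on $c$ and $C$ are positive constants that may change from line to line. They are uniform in $R\in[3/2,R_0+1]$, and $d$ is large. For trees we take $R_0=3$ and let $\F_R$ be the whole class for every $R$.

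A fully-connected network has the form $f(x)=g(Vx)$ with $V=W^{(1)}$. We call it \emph{normalized} if $|W^{(L+1)}|=1$. The gradient of $g$ is then a unit vector multiplied by square matrices whose singular values are bounded above and below. Hence $a\le|\nabla g|\le C$ for a constant $a>0$.

In a tree, let $c_j$ be the product of the weights on the path from first-layer neuron $j$ to the output. Let $v_j$ be $c_j$ times the incoming weight vector of that neuron. Then
\[
f(x)=g(v_1\cdot x^1,\dots,v_h\cdot x^h)=g(Vx),
\]
where the difference quotients of $g$ in each coordinate lie in $[a,1]$, with $a=\lambda^L$. (If $c_j=0$, the output does not depend on neuron $j$ and $v_j=0$. We then let $z_j$ enter $g$ as an added term.) We call the tree \emph{normalized} if $\|V\|_F=1$.

In both families, every non-constant network is a positive multiple of a normalized one. Normalized networks have three properties.
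\begin{enumerate}
\item[(N1)] $\|V\|_F\le C$ and $\Lip(g)\le C$.
\item[(N2)] For every $z\in\R^h$, $s\ge0$ and choice of sign, there is $u$ with $|u|\le s/a$ and $\pm(g(z+u)-g(z))\ge s$. For trees, $u$ can be taken along any prescribed coordinate.
\item[(N3)] If $|f(0)|\le b$, then $\gamma(f\ge1)\ge c$, $\gamma(f\le-1)\ge c$ and $\E f(x)^4\le C$, with constants that depend on $b$.
\end{enumerate}
For (N2) in the fully-connected case, follow the vector field $\pm\nabla g/|\nabla g|$. For (N3), note that (N2) gives a point $x_0$ with $|x_0|\le C$ and $\pm f(x_0)\ge2$. Here we use a right inverse of $V$, or for trees a block with $|v_j|\ge h^{-1/2}$. Then $\pm f\ge1$ on $\{|V(x-x_0)|\le c\}$. This set has measure at least $c$, because $V$ has bounded norm and rank at most $h$. The moment bound follows from (N1).

Let $\N_R$ be the set of normalized networks in $\F_R$ with $|f(0)|\le b$, where $b$ is fixed by the next lemma. The following three lemmas are proved in the appendices.

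\begin{lemma}[A priori bounds]\label{lem:crude}
There are constants $c_0>0$, $b\ge1$ and $C_0\in\mathbb N$ such that, for any given $n$ in the indicated range, each statement below holds with probability at least $1-Ce^{-cd}$.
\begin{enumerate}
\item[(a)] For $n=\lceil2c_0d\rceil$, some $f\in\F_R$ classifies $n$ samples.
\item[(b)] For $n\ge c_0d$, each label occurs at least $\eta n/2$ times, and every normalized $f$ with $|f(0)|>b$ has $y_if(x_i)\le-|f(0)|/2$ for at least $cn$ indices $i\le n$.
\item[(c)] For $n\ge C_0d$, every $f\in\N_R$ has $y_if(x_i)\le-1/2$ for at least $cn$ indices $i\le n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:anti}
The class $\N_R$ satisfies \eqref{eq:anti} for all $\kappa\in(0,1]$, with a constant $A$ that does not depend on $d$.
\end{lemma}

\begin{lemma}[Repair]\label{lem:repair}
There is a constant $\theta>0$ such that, for $n\le3C_0d$, $R\le R_0$ and $0<\kappa\le1/2$, the following holds with probability at least $1-Ce^{-cd}$. If some $f\in\N_R$ satisfies
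\[
\sum_{i\le n}\big(\kappa-y_if(x_i)\big)_+^2\le\theta^2\kappa^2d,
\]
then some normalized $f'\in\F_{R+\kappa}$ has $y_if'(x_i)>\kappa/4$ for all $i\le n$.
\end{lemma}

Write $p(R,n)$ and $P^*(R)$ for the quantities attached to $\F_R$. Let $p_\kappa(R,n)$ be the probability that some $f\in\N_R$ has $y_if(x_i)>\kappa$ for all $i\le n$. Lemma~\ref{lem:crude} gives
\begin{equation}\label{eq:apriori}
2c_0d\le P^*(R)\le C_0d,\qquad 0\le p(R,n)-p_0(R,n)\le Ce^{-cd}\quad\text{for }n\ge c_0d .
\end{equation}
This proves part (i) of Theorem~\ref{thm:main}. By (N3) and \eqref{eq:data}, for $f\in\N_R$ and $t>0$,
\begin{equation}\label{eq:norms}
ct\le\|tf\|_\mu\le Ct,\qquad ct^2\le\Ltest(tf)\le C(1+t^2).
\end{equation}
Part (ii) therefore amounts to showing that the largest margin in $\N_R$ is of order $\delta$.

\subsection{A margin on all samples}

\begin{lemma}\label{lem:boost}
There is a constant $c_1\in(0,1)$ with the following property. Let $R\in[3/2,R_0]$, $0<\delta<1/2$, $n\le3C_0d$ and $c_0d\le P\le(1-2\delta)n$. If $p_0(R,n)\ge\omega$ and $0<\kappa\le c_1\omega\delta$, then
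\[
p_{\kappa/4}(R+\kappa,P)\ge1-\frac C{\omega\kappa^4d}.
\]
\end{lemma}

\begin{proof}
We may assume that $\omega\kappa^4d$ is large, and then so is $\omega\delta d$. Put
\[
Q=\inf_{f\in\N_R}\sum_{i\le P}\big(\kappa-y_if(x_i)\big)_+^2,\qquad t=\theta^2\kappa^2d/2 .
\]
By Lemma~\ref{lem:anti}, we can apply Theorem~\ref{thm:converse} to $\N_R$ with $k=\lceil\theta^2d/2\rceil$. For $c_1$ small, both error terms are at most $\omega/4$. Each of the at most $k-1$ exceptional samples contributes at most $\kappa^2$ to the sum. Hence $\Pr(Q\le t)\ge\omega/2$.

Let $Q_i$ be the infimum with sample $i$ omitted. Let $f_i$ attain it up to an error $1$, chosen independently of sample $i$. Then $0\le Q-Q_i\le1+(1+|f_i(x_i)|)^2$. The Efron--Stein inequality \cite{BLM} and (N3) give
\[
\operatorname{Var}Q\le\sum_i\E(Q-Q_i)^2\le Cd .
\]
Comparing two independent copies of $Q$ gives $t^2\Pr(Q\le t)\Pr(Q\ge2t)\le\operatorname{Var}Q$. Therefore $\Pr(Q\ge2t)\le C/(\omega\kappa^4d)$.

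If $Q<2t$, Lemma~\ref{lem:repair} gives a normalized network with margin greater than $\kappa/4$. It lies in $\N_{R+\kappa}$ by Lemma~\ref{lem:crude}(b). The failure probabilities of these two lemmas are absorbed in the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Choice of $R$.} The function $P^*(R)$ is non-decreasing and at most $C_0d$ on $[3/2,R_0+1]$. For a finite measure $\nu$ on $\R$, the Hardy--Littlewood inequality states that the set of $R$ with $\sup_{t>0}\nu([R-t,R+t])/t>s$ has Lebesgue measure at most $C\nu(\R)/s$. We apply it to $\nu=dP^*$. With $K=C/\zeta$, every $R\in[2,R_0]$ outside a set of measure $\zeta$ satisfies
\begin{equation}\label{eq:regular}
P^*(R+t)-P^*(R-t)\le Ktd\qquad\text{for all }0<t\le1/2 .
\end{equation}
For trees, \eqref{eq:regular} is trivial. Fix such an $R$, and write $P^*=P^*(R)$. In proving (ii), we may assume that $\delta^4d$ is large.

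\medskip
\emph{Step 1: no solutions above $P^*$.} Put $n_+=\lceil(1+\delta)P^*\rceil$ and $\omega=p_0(R,n_+)$. We claim that
\begin{equation}\label{eq:above}
\omega\le C(\delta^4d)^{-1/5}.
\end{equation}
Suppose that $\omega>0$. Let $P'=\lfloor(1+\delta/2)P^*\rfloor$, so that $P'\le(1-\delta/4)n_+$. Let $\kappa=c\omega\delta$, with $c$ small. By \eqref{eq:regular},
\[
P^*(R+\kappa)\le(1+\delta/4)P^*\le P',
\]
and hence $p_{\kappa/4}(R+\kappa,P')\le1/2$. Lemma~\ref{lem:boost}, applied with $\delta/8$, bounds the same probability from below by $1-C/(\omega^5\delta^4d)$. This proves \eqref{eq:above}.

\medskip
\emph{Step 2: upper bounds.} Let $\kappa=c\delta$ with $c$ small, and let $n=P^*(R-\kappa)-1$. By \eqref{eq:regular}, $n\ge(1-\delta/2)P^*$, so $P\le(1-\delta/2)n$. The definition of the jamming point and \eqref{eq:apriori} give $p_0(R-\kappa,n)\ge1/3$. Lemma~\ref{lem:boost}, applied with $\delta/4$, gives
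\[
p_{\kappa/4}(R,P)\ge1-C/(\delta^4d).
\]
If $f\in\N_R$ has margin greater than $\kappa/4$, then $4f/\kappa\in\F_R$ fits the data. The upper bounds in (ii) follow from \eqref{eq:norms}.

\medskip
\emph{Step 3: lower bounds.} We apply Lemma~\ref{lem:exchange} to $\N_R$. The constraint $\mathsf A$ requires $yf(x)>0$, and $\mathsf B$ requires $yf(x)>\kappa$, for some $\kappa\le1$.

For non-empty $S$, define $E_y$ as in the proof of Theorem~\ref{thm:lower}. By (N3), $\gamma(E_y)\le1-c$. By (N1), every $f\in S$ has $yf\le\kappa$ on $E_y^{\kappa/C}$. As in that proof, Gaussian isoperimetry gives $\gamma(E_y^{\kappa/C})\ge(1+c\kappa)\gamma(E_y)$. Using \eqref{eq:data},
\[
q_{\mathsf B}(S)-q_{\mathsf A}(S)\ \ge\ \eta\sum_y\gamma\big(E_y^{\kappa/C}\setminus E_y\big)\ \ge\ c_2\kappa\sum_y\gamma(E_y)\ \ge\ c_2\kappa\,q_{\mathsf A}(S)
\]
for a constant $c_2>0$.

Take $\kappa=4\delta/c_2$, which is at most $1$ for small $\delta$. Then $\Lambda=1+4\delta$ is admissible, and $\lfloor\Lambda P\rfloor\ge n_+$. By \eqref{eq:above},
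\[
p_\kappa(R,P)\le2p_0(R,n_+)\le C(\delta^4d)^{-1/5}.
\]
On the event of Lemma~\ref{lem:crude}(b), every network that fits the data equals $tf$, where $f\in\N_R$ has margin at least $1/t$. With the stated probability we thus have $t\ge1/\kappa$. The lower bounds in (ii) follow from \eqref{eq:norms}.

\medskip
\emph{Step 4: large $P$.} A normalized network has $\|f\|_\mu\le|f(0)|+C$. Let $P\ge C_0d$. By Lemma~\ref{lem:crude}(b,c) and scaling, every network, including a constant one, has $y_if(x_i)\le-c\|f\|_\mu$ for at least $cP$ samples. Hence $\mathcal L(f)\ge c\|f\|_\mu^2$. If $\mathcal L(f)\le\mathcal L(0)=1/2$, then $\Ltest(f)\le1+\|f\|_\mu^2\le C$. This proves (iii). \qed

\section{Conclusion}

We have shown that margin and sample size can be exchanged at a linear rate near jamming, without knowing where jamming occurs. One direction needs only isoperimetry and a non-trivial error on each class, and it holds for every architecture. The other needs anti-concentration, which we verified for two families of deep networks. For these families, the norm diverges with the exponent predicted in \cite{Geiger}.

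The results have three limits. They concern the static threshold, whereas the experiments of \cite{Geiger} probe the threshold of a gradient-based algorithm, which may fail earlier. The constants of Theorem~\ref{thm:main} depend on the width, and we have no matching upper bound for unconstrained fully-connected ReLU networks. Lastly, we obtain a peak in the test loss, and do not prove a cusp in the classification error.

\appendix

\section{A priori bounds}

Let $X$ be the $n\times d$ matrix with rows $x_i$. We use the following standard fact \cite{DS}. For $k\le m$, with probability at least $1-2e^{-t^2/2}$, the singular values of a $k\times m$ standard Gaussian matrix lie in
\begin{equation}\label{eq:DS}
\big[\sqrt m-\sqrt k-t,\ \sqrt m+\sqrt k+t\big].
\end{equation}
Each random event used below fails with probability at most $Ce^{-cd}$.

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
(a) For trees, set all upper weights to $1$ and choose the output bias so that $g(0)=0$. If $n\le d/h$, we can solve $v_1\cdot x_i^1=y_i$ for all $i\le n$. With the other $v_j$ equal to zero, the network classifies the samples.

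In the fully-connected case, take $V_0$ with orthonormal rows, identity matrices in the other hidden layers, zero hidden biases and a unit output vector. Choose the output bias so that $g(0)=0$. By (N2), there are points $z^\pm$ with $|z^\pm|\le1/a$ and $\pm g(z^\pm)\ge1$. For $c_0$ small, the smallest singular value of $X$ is at least $\sqrt d/2$, and $\|XV_0^\top\|_F\le2\sqrt{hn}$. So the equations $(V_0+\Delta)x_i=z^{y_i}$ have a solution with $\|\Delta\|_F\le C\sqrt{n/d}\le1/3$. The singular values of $V_0+\Delta$ lie in $[2/3,4/3]\subset[1/R,R]$.

(b) The claim on the labels is a Chernoff bound. Since $n\ge c_0d$, \eqref{eq:DS} gives $\|X\|_{\mathrm{op}}\le C\sqrt n$. By (N1), every normalized network then satisfies $\sum_i|f(x_i)-f(0)|^2\le Cn$. For $b$ large, at most $\eta n/4$ indices have $|f(x_i)-f(0)|>b/2$. At least $\eta n/4$ of the other indices carry the label opposite to the sign of $f(0)$. If $|f(0)|>b$, these have $y_if(x_i)\le-|f(0)|/2$.

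(c) By (N3) and \eqref{eq:data}, there is a constant $\alpha>0$ such that $\Pr(yf(x)\le-1)\ge4\alpha$ for all $f\in\N_R$. For a fixed $f$, at least $3\alpha n$ samples have $y_if(x_i)\le-1$, except with probability $e^{-cn}$.

For $n\ge d$ we may assume that $\|X\|_{\mathrm{op}}\le3\sqrt n$. Then, for any $h\times d$ matrix $U$ and any $t>0$,
\[
\#\{i:\ |Ux_i|>t\}\le9n\|U\|_F^2/t^2 .
\]
By (N1), we can therefore choose constants $T$ and $\tau$ with two properties. First, $|Vx_i|>T$ for at most $\alpha n$ indices. Second, if $\|V-V'\|_F\le\tau$, then $|g(Vx_i)-g(V'x_i)|>1/4$ for at most $\alpha n$ indices.

Partition $\N_R$ into cells, within which the matrices $V$ differ by at most $\tau$ and the functions $g$ differ by at most $1/4$ on the ball of radius $T$. By a volume bound and the Arzel\`a--Ascoli theorem, $e^{Cd}$ cells suffice. Pick one representative in each cell. For $C_0$ large, a union bound shows that every representative has at least $3\alpha n$ samples with $y_if(x_i)\le-1$. Any other member of the cell differs from it by more than $1/2$ on at most $2\alpha n$ samples. This leaves at least $\alpha n$ samples with $y_if(x_i)\le-1/2$.
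\end{proof}

\section{Anti-concentration of suprema of networks}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
The class $\N_R$ is closed under $f\mapsto-f$. It is therefore enough to show that
\[
\gamma(0<M\le\kappa)\le C\kappa,\qquad M=\sup_{f\in S}f .
\]
We may take $S$ finite. Indeed, if finite sets $S_n$ increase to a countable $S$, the events $\{\max_{S_n}f\le t\}$ decrease to $\{M\le t\}$.

For trees, split $S$ into at most $h$ parts, according to an index $j$ with $|v_j|\ge h^{-1/2}$. The event $\{0<M\le\kappa\}$ is contained in the union of the corresponding events for the parts. So we may assume that $j$ is the same for all $f\in S$.

We attach a vector field $\xi_f$ to each $f\in S$. In the fully-connected case, $\xi_f=\nabla f$. For trees, $\xi_f$ is the constant unit vector $v_j/|v_j|$, placed in block $j$. In both cases, almost everywhere,
\begin{equation}\label{eq:field}
c\le\xi_f\cdot\nabla f\le C,\qquad \operatorname{div}\xi_f\ge-C,\qquad (\xi_f-\xi_{f'})\cdot(\nabla f-\nabla f')\ge0 .
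\end{equation}
In the fully-connected case, the second bound holds because the Hessian $V^\top\nabla^2g\,V$ is bounded and has rank at most $h$. For trees, the component of $\nabla f$ in block $j$ is $s\xi_f$, with $ah^{-1/2}\le s\le1$. The third expression then equals $(s+s')(1-\xi_f\cdot\xi_{f'})$, which is non-negative.

For $\beta>0$, put $\pi_f=e^{\beta f}/\sum_{f'}e^{\beta f'}$ and $\xi=\sum_f\pi_f\xi_f$. This field is bounded and Lipschitz. By \eqref{eq:field}, uniformly in $\beta$,
\[
\operatorname{div}\xi=\sum_f\pi_f\operatorname{div}\xi_f+\frac\beta2\sum_{f,f'}\pi_f\pi_{f'}\,(\xi_f-\xi_{f'})\cdot(\nabla f-\nabla f')\ \ge\ -C .
\]
The gradients of two Lipschitz functions agree almost everywhere on the set where the functions coincide. So at almost every $x$, all maximizers $f$ have gradient $\nabla M(x)$, and hence they share one value $\xi^*(x)$ of $\xi_f(x)$. It follows that $\xi\to\xi^*$ almost everywhere as $\beta\to\infty$, and that $c\le\xi^*\cdot\nabla M\le C$. In particular, the level sets of $M$ have measure zero.

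Let $\psi$ vanish outside $(0,1+\kappa)$, have slope $1$ on $(0,\kappa)$, and have slope $-\kappa$ on $(\kappa,1+\kappa)$. Thus $0\le\psi\le\kappa$. Gaussian integration by parts gives
\[
\E\big[\psi'(M)\,\nabla M\cdot\xi\big]=\E\big[\psi(M)\,(x\cdot\xi-\operatorname{div}\xi)\big]\le\E\big[\psi(M)\,x\cdot\xi\big]+C\kappa .
\]
Letting $\beta\to\infty$, by dominated convergence,
\begin{equation}\label{eq:ibp}
c\,\gamma(0<M\le\kappa)\le C\kappa+\kappa\,\E\big[\mathbf 1_{\{M\le2\}}\,(x\cdot\xi^*)_+\big].
\end{equation}
It remains to bound the last expectation by a constant.

In the fully-connected case, put $\mathcal Dz=x\cdot\nabla z-z$. On a first-layer preactivation, $\mathcal Dz$ equals the bias. Moreover,
\[
\mathcal D\rho(z)=\rho'(z)\,\mathcal Dz+z\rho'(z)-\rho(z).
\]
All weights and hidden biases are bounded. So is the output bias, since $|f(0)|\le b$. By induction on the layers, $|\mathcal Df|\le C$. Hence $x\cdot\xi^*\le M+C$, which gives the required bound.

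For trees, let $Y=\max_{f\in S}\xi_f\cdot x$, so that $x\cdot\xi^*\le Y$. Choose $f$ attaining this maximum, as a function of the block $x^j$ alone. When $Y\ge0$,
\[
M\ge f(x)\ge-b+ah^{-1/2}\,Y-\sum_{l\ne j}|v_l\cdot x^l| .
\]
The chosen vectors $v_l$ are independent of the blocks $x^l$ with $l\ne j$. So the last sum has expectation at most $\sqrt h$, and
\[
\E\big[\mathbf 1_{\{M\le2\}}Y_+\big]\le\frac{\sqrt h}a\,\big(2+b+\sqrt h\big).
\]
Together with \eqref{eq:ibp}, this completes the proof.
\end{proof}

\section{Repairing a small fraction of the margins}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Put $\nu=1/(2\sqrt h)$. By \eqref{eq:DS} and a union bound over sets of rows, there is a constant $s>0$ such that the following holds with probability at least $1-Ce^{-cd}$. We have $\|X\|_{\mathrm{op}}\le C\sqrt d$, and every set of at most $sd$ rows of $X$ has smallest singular value at least $\nu\sqrt d$. For trees, we require the latter for the rows restricted to each block. We work on this event.

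Write $f(x)=g(Vx)$. Let $\Delta$ range over all $h\times d$ matrices in the fully-connected case, and over the perturbations of one non-zero vector $v_j$ for trees. In both cases $g((V+\Delta)x)$ is obtained from $f$ by changing only first-layer weights. Put $m_i(\Delta)=y_i\,g((V+\Delta)x_i)$. Let $\Delta$ minimize the continuous and coercive function
\[
\Gamma(\Delta)=\big\|(\kappa/2-m(\Delta))_+\big\|_2+\tfrac12a\nu\sqrt d\,\|\Delta\|_F .
\]
Since $\Gamma(0)\le\theta\kappa\sqrt d$, we have $\|\Delta\|_F\le2\theta\kappa/(a\nu)$. By (N1) and the bound on $\|X\|_{\mathrm{op}}$,
\[
\big\|(\kappa-m(\Delta))_+\big\|_2\le C\theta\kappa\sqrt d .
\]
For $\theta$ small, the set $I=\{i:m_i(\Delta)\le\kappa/2\}$ therefore has at most $C\theta^2d\le sd$ elements.

Suppose that $r=(\kappa/2-m(\Delta))_+$ is non-zero, and let $\tau\in(0,1)$. By (N2), for each $i\in I$ there is a displacement $u_i$ of $(V+\Delta)x_i$, with $|u_i|\le\tau r_i/a$, that raises $m_i$ by at least $\tau r_i$. For trees we take $u_i$ along coordinate $j$. The equations $\Delta'x_i=u_i$ for $i\in I$ have an admissible solution with
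\[
\|\Delta'\|_F\le\frac{\tau\|r\|_2}{a\nu\sqrt d}.
\]
For $\tau$ small, the margins outside $I$ remain above $\kappa/2$. Passing from $\Delta$ to $\Delta+\Delta'$ then lowers the first term of $\Gamma$ by at least $\tau\|r\|_2$, and raises the second by at most $\tau\|r\|_2/2$. This contradicts minimality. Hence $m_i(\Delta)\ge\kappa/2$ for all $i$.

Finally, take $\theta$ small enough that $\|\Delta\|_F\le\kappa/(R_0+1)^2$. In the fully-connected case, the singular values of $V+\Delta$ lie in $[1/(R+\kappa),R+\kappa]$, so the new network is a normalized member of $\F_{R+\kappa}$. For trees, we divide the new network by $\|V+\Delta\|_F\in[1/2,3/2]$. This normalizes it and leaves a margin of at least $\kappa/3$.
\end{proof}

\end{document}
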